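\documentclass[a4paper,12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\conv}{{\rm conv\,}}
\newcommand{\aff}{{\rm aff\,}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hfill $\Box$\bigskip\par}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{algo}[lemma]{Algorithm}

\begin{document}
\title{Relaxation and Rescaling, a Short Proof that Betke's Algorithm
for the Linear Feasibility Problem is Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Betke's theorem that his rescaled relaxation
algorithm solves the linear feasibility problem in polynomial time. The
rescaling rule and all constants are kept. Instead of measuring the
feasible set we follow the length of one feasible vector. The argument is
unaffected if the normals of the constraints are made somewhat too long.
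Hence it applies as it stands to a version in rational arithmetic, and
no error analysis is needed.
\end{abstract}

\section{Introduction}
Given integer vectors $a_1,\dots,a_n\in\R^d$ and integers
$b_1,\dots,b_n$, the {\em linear feasibility problem} F asks for a
solution of
\begin{equation}\label{weak}
a_i^Tx\ge b_i,\quad i=1,\dots,n,
\end{equation}
or for the statement that there is none. The {\em size} $L$ of a system
is the sum of $1+\lceil\log_2(1+|t|)\rceil$ over all its coefficients
$t$, including the right sides. Background can be found in \cite{GLS},
\cite{PS}, \cite{S}.

{\sc Betke} \cite[Algorithm 3.10, Theorem 3.11]{B} showed that F is
solved in polynomial time by alternating two operations. A combinatorial
relaxation algorithm, a variant of that of {\sc Wolfe} \cite{W}, either
settles the problem or finds a direction in which the feasible set is
thin. In the latter case the space is stretched in this direction. His
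proof rests on an extremal property of regular spherical simplices,
derived by a method of {\sc Santal\'o}, and on estimates of spherical
volume. The passage to rational numbers of polynomial size is not carried
out there.

Related algorithms have since received simpler proofs. {\sc Pe\~na} and
{\sc Soheili} \cite{PeS} read off the thin direction from the largest
coefficient of a short convex combination of the normals. {\sc Hoberg}
and {\sc Rothvoss} \cite{HR} and {\sc Dadush}, {\sc V\'egh} and
{\sc Zambelli} \cite{DVZ1}, \cite{DVZ2} work with the part of the
feasible cone inside a ball or an ellipsoid, and express rescaling as a
change of the scalar product. {\sc Chubanov} \cite{C2} does without the
notion of volume. His argument, as presented by {\sc Muramatsu} et al.\
\cite{M}, follows the largest determinant formed by feasible vectors of
length at most one. The shortest proofs known to us are those of
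\cite[Section 2.1]{HR} and \cite{M}. Both count operations with real
numbers; in \cite{M} this is done expressly to avoid the discussion of
bit sizes in \cite{C2}.

Our proof removes two of the usual parts. First, the feasible set is not
measured at all. A suitable feasible vector $z$ gains at least as much
squared length in each stretching as any vector which started with length
one. So its length controls the whole transformation, and the only
estimate needed at the start is the size of one solution. Second, there
are no errors to follow. The normalizing factors of the constraints are
the only numbers that have to be rounded. If they are rounded
{\em upwards}, every inequality which bounds the number of stretchings
remains true with the same constants. Thus one induction treats the exact
and the rational algorithm together.

We have not found these two observations in the literature. The other
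ingredients are known. The estimate in Lemma \ref{round} is that of
{\sc Dantzig} \cite{D} for {\sc von Neumann}'s algorithm, which is also
used in \cite{B}. That a stretching hardly lengthens feasible vectors is
shown as in \cite[Lemma 4]{HR} and \cite[Lemmas 9, 10]{M}. The matrix $G$
of section 4 occurs in \cite[Section 2.3]{HR} and \cite{DVZ1}, and its
determinant is compared with the lengths of the constraints in
\cite[Lemma 3.10]{DVZ2}; see \cite[Section 7.2]{DVZ2} for {\sc Betke}'s
rescaling in that setting. Playing two bounds against each other with the
help of one fixed solution is familiar from the perceptron \cite{N}, and
is combined with a determinant in \cite{CCG}.

Section 2 treats the combinatorial algorithm. Section 3 adds the
rescaling and contains the theorem, and section 4 supplies the rational
arithmetic. No result of \cite{B} or of the later papers on rescaling is
assumed.

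\section{Algorithms}
As in \cite{B}, the algorithms are applied to strict systems
$a_i^Tx>b_i$. By a textbook reduction, a polynomial algorithm for strict
systems gives one for F \cite[Lemma 8.7 and its corollary]{PS}. Namely,
(\ref{weak}) is solvable if and only if the system
$a_i^Tx>b_i-2^{-2L}$ is. To find a solution of (\ref{weak}), one turns
the inequalities into equations one at a time, whenever this preserves
solvability, and solves the equations so obtained.

From now on $L$ is the size of the strict system. We homogenize it,
writing $a_i$ for the vector $(a_i^T,-b_i)^T$ and adding
$a_0=(0,\dots,0,1)^T$. The task is then to find
\begin{equation}\label{hom}
x\in\R^{d+1}\quad\text{with}\quad a_i^Tx>0,\quad i=0,\dots,n.
\end{equation}
Division by the last coordinate gives a solution of the strict system. We
may assume that no $a_i$ is the origin $O$. Since the length of a
solution is irrelevant, we do not project points to the unit sphere.

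The following algorithm is the inner loop of \cite[Algorithm 3.10]{B},
except that the normals need not have length exactly one.

\begin{algo}\label{inner}
Given are $0<\epsilon<1$ and $u_0,\dots,u_n\in\R^{d+1}$ with
$1\le\|u_i\|\le2$.
\begin{enumerate}
\item Take any $j$ and put $Q=\{u_j\}$, $x=u_j$.
\item If $u_i^Tx>0$ for all $i$, report the solution $x$. Otherwise add
to $Q$ any $u_m$ with $u_m^Tx\le0$. If now $O\in\conv Q$, report
infeasibility. Otherwise let $y$ be the point of least norm on the
segment from $x$ to $u_m$.
\item Find the point $C$ of least norm in $\aff Q$.
\item If $C\in\conv Q$, put $x=C$; then return $Q,x$ if
$\|x\|<\epsilon$, and go to step 2 if not.
\item If $C\notin\conv Q$, move $y$ towards $C$ as far as $\conv Q$
permits. Choose a facet of $\conv Q$ containing $y$, delete the opposite
vertex from $Q$, and go to step 3.
\end{enumerate}
\end{algo}

For unit normals, $C$ is the center of the touching sphere and $\|x\|$ is
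the deficiency in the language of \cite{B}. A report of infeasibility is
correct, because a linear function which is positive on $Q$ is positive
on $\conv Q$. We call each execution of step 2, with the steps that follow
it, an {\em iteration}.

\begin{lemma}\label{round}
Algorithm \ref{inner} ends after at most $4/\epsilon^2$ iterations, each
with at most $d+1$ deletions. At the start of each iteration, and when
$Q,x$ are returned, $Q$ is linearly independent, $x\in\conv Q$, and
$u^Tx=\|x\|^2>0$ for all $u\in Q$.
\end{lemma}
Proof. The last statement holds after step 1. Suppose that it holds at
the start of an iteration in which nothing is reported. As $u^Tx>0$ on
$\aff Q$, the set $Q$ remains affinely independent when $u_m$ is added.
Step 5 keeps $y$ in $\conv Q$ and does not increase $\|y\|$, since
$\|C\|\le\|y\|$. A set of one point passes the test in step 4, so a new
iterate $x'$ is reached after at most $d+1$ deletions. It lies in
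$\conv Q$, it is the orthogonal projection of $O$ on $\aff Q$, and
$x'\ne O$ by the test in step 2. This restores the statement.

Put $\delta=\|x\|^2$. No point of the segment from $x$ to $u_m$ is
shorter than $x'$, and so
$$
\|x'\|^2\le\left\|\frac{4x+\delta u_m}{4+\delta}\right\|^2
\le\frac{16\delta+4\delta^2}{(4+\delta)^2}
=\left(\frac1\delta+\frac14\right)^{-1}.
$$
Thus $k/4\le\|x\|^{-2}\le\epsilon^{-2}$ at the start of the $k$--th
iteration. \qed

\section{A polynomial algorithm}
Suppose that Algorithm \ref{inner} returns $Q$ and the convex combination
$x=\sum_{u\in Q}\mu_uu$. We call $u\in Q$ {\em heaviest} if $\mu_u$ is
maximal. Then $\mu_u\ge1/(d+1)$, since $Q$ is linearly independent.

{\sc Betke}, who has unit normals, selects a vertex by a different
description. The great circle through $u\in Q$ and the circumcenter of
the spherical simplex spanned by $Q$ meets the opposite face in a point
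$u'$. He takes a vertex for which $\angle(u,u')$ is largest, and calls
this angle the {\em vertex diameter}. The first lemma serves only to show
that the two rules agree.

\begin{lemma}\label{vertex}
For unit normals, the vertex diameter is attained exactly at the heaviest
vertices.
\end{lemma}
Proof. For unit vectors $c$ we have
$\min_{u\in Q}u^Tc\le x^Tc\le\|x\|$, with equality throughout exactly for
$c=x/\|x\|$. So this is the circumcenter, and $u'$ has the direction of
$x-\mu_uu$. With $\delta=\|x\|^2=u^Tx$, the component of this vector
along $u$ is $\delta-\mu_u$, and its component orthogonal to $u$ has
length $\sqrt{\delta-\delta^2}>0$. Hence
$\cot\angle(u,u')=(\delta-\mu_u)/\sqrt{\delta-\delta^2}$, and the angle
increases with $\mu_u$. \qed

Next we choose the solution that will be followed through the algorithm.

\begin{lemma}\label{point}
If (\ref{hom}) is solvable, there is a $z$ with $1\le\|z\|\le2^{3L}$ and
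$a_i^Tz\ge\|a_i\|$ for all $i$.
\end{lemma}
Proof. The polyhedron $\{w\mid a_i^Tw\ge1,\ i=0,\dots,n\}$ is nonempty. A
minimal face is the solution set of some of the equations $a_i^Tw=1$
\cite[Theorem 8.4]{S}. By {\sc Cramer}'s rule it contains a point $w$
whose nonzero coordinates are quotients of subdeterminants of the integer
matrix with rows $(a_i^T,1)$. These subdeterminants, and also the
$\|a_i\|$, are at most $\prod_i(1+\|a_i\|_1)\le2^L$ in absolute value.
Take $z=2^Lw$, and note that $d+1\le2^L$ and $\|z\|\ge a_0^Tz\ge1$. \qed

Let $S_u$ be the linear map which stretches the direction of $u$ by the
factor $\sqrt{1+3\|u\|^2}$ and fixes the vectors orthogonal to $u$. For
$\|u\|\ge1$ and all $v$ we have
\begin{equation}\label{stretch}
\|S_uv\|^2=\|v\|^2+3(u^Tv)^2,\qquad \det S_u\ge2.
\end{equation}
For a unit vector $u$ the factor is 2, and $S_u$ induces on the sphere
the transformation $\Psi_2$ of \cite{B}. We write $T$ for the product of
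the stretchings made so far. Points are mapped by $T$, and so normals are
mapped by $T^{-T}=(T^{-1})^T$.

\begin{algo}\label{outer}
Define $\beta>0$ by $(1+3\beta^2)^{d+2}=16/9$, and put $T=I$. Perform the
following round $6(d+2)L$ times.
\begin{enumerate}
\item Put $u_i=c_iT^{-T}a_i$, $i=0,\dots,n$, with factors $c_i>0$ such
that $1\le\|u_i\|\le2$.
\item Run Algorithm \ref{inner} with $\epsilon=\beta/(d+1)$. If it
reports a solution $x$, stop with the solution $T^{-1}x$. If it reports
infeasibility, stop with that answer.
\item Otherwise take a heaviest $u\in Q$ and replace $T$ by $S_uT$.
\end{enumerate}
If no round has given an answer, report infeasibility.
\end{algo}

With the exact factors $c_i=1/\|T^{-T}a_i\|$ this is, by Lemma
\ref{vertex}, {\sc Betke}'s algorithm with his threshold and his number
of rounds. These factors are in general irrational, so that some rounding
is necessary in the bit model, here as in \cite{B}.

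\begin{theorem}[\sc Betke]\label{main}
Algorithm \ref{outer} solves F in polynomial time. More precisely, for
every admissible choice of the $c_i$, in particular the exact one, it
solves (\ref{hom}) in at most $6(d+2)L$ rounds of at most $24(d+2)^3$
iterations each. If the exact factors are rounded up to $L$ binary
places, the number of bit operations is polynomial in $L$.
\end{theorem}
Proof. As $u_i^TT=c_ia_i^T$, the answers given in step 2 are correct. To
justify the final answer, suppose that (\ref{hom}) is solvable and take
$z$ from Lemma \ref{point}. We claim that after $p$ stretchings every
unit vector $v$ satisfies
\begin{equation}\label{key}
\|Tv\|\le\|Tz\|\le(1+3\beta^2)^{p/2}\|z\|.
\end{equation}
This is clear for $p=0$. In any round, $|a_i^Tv|\le a_i^Tz$ gives
$|u_i^TTv|\le u_i^TTz$ for all $i$. In particular all $u_i^TTz$ are
nonnegative. Since the heaviest vertex $u$ has a coefficient of at least
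$1/(d+1)$ in $x$, we get
$$
|u^TTv|\le u^TTz\le(d+1)\,x^TTz\le\beta\|Tz\|.
$$
By (\ref{stretch}), both inequalities of (\ref{key}) therefore pass from
$T,p$ to $S_uT,p+1$.

By (\ref{key}) no column of $T$ is longer than $Tz$, and {\sc Hadamard}'s
inequality yields
\begin{equation}\label{count}
2^p\le\det T\le\|Tz\|^{d+1}\le(4/3)^p\,\|z\|^{d+1}.
\end{equation}
Hence $2^{p/2}\le(3/2)^p\le2^{3(d+1)L}$, that is $p\le6(d+1)L$. So a
solution is found before the rounds are exhausted.

Further $3\beta^2\ge\ln(1+3\beta^2)=\ln(16/9)/(d+2)>1/(2(d+2))$. By Lemma
\ref{round} a round has at most $4(d+1)^2/\beta^2\le24(d+2)^3$
iterations. The statement on bit operations is Lemma \ref{bits} below
with $s=L$. \qed

We add two remarks on the proof.
\begin{enumerate}
\item The extension to convex feasibility noted in \cite{B} is covered as
well. Let a convex cone contain a ball of radius $\rho$ around a unit
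vector $z_0$. Suppose that an oracle either accepts a point $x$, or gives
an $a\ne O$ with $a^Tx\le0$ such that $a^Tw\ge0$ for all $w$ in the cone.
Then $z=z_0/\rho$ satisfies $a^Tz\ge\|a\|$ for every such $a$. If the
normals are taken from the oracle as they are needed, (\ref{count}) shows
that there are at most $(d+1)\log_{3/2}(1/\rho)$ stretchings.

\item For $n\le d$ one needs neither $\det T$ nor the first inequality in
(\ref{key}). A stretching lengthens none of the vectors $T^{-T}a_i$ and
at least halves one of them. So for some $i$
$$
\|a_i\|\le a_i^Tz\le\|T^{-T}a_i\|\,\|Tz\|
\le2^{-p/(n+1)}\|a_i\|\,\|Tz\|,
$$
and again $2^p\le\|Tz\|^{d+1}$. This resembles the count for the
coordinate scalings in \cite{C1}. One can always reach $n\le d$ by adding
unused variables, at the price of a smaller $\beta$ and more rounds.
\end{enumerate}

\section{Implementation of the algorithm}
The matrix $T$ and the vectors $u_i$ need not be computed. It is enough
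to know $G=T^TT$, because Algorithm \ref{inner} depends only on the
scalar products
\begin{equation}\label{gram}
u_i^Tu_j=c_ic_j\,a_i^TG^{-1}a_j.
\end{equation}
We use the fact that rational systems of linear equations can be solved
in polynomial time \cite[Section 3.3]{S}.

\begin{lemma}\label{bits}
Let $s\ge L$, and in each round let $c_i$ be the least positive multiple
of $2^{-s}$ with $c_i^2\,a_i^TG^{-1}a_i\ge1$. Then
$1\le\|u_i\|\le1+2^{L-s}\le2$, and Algorithm \ref{outer} can be carried
out without further rounding in time polynomial in $s$.
\end{lemma}
Proof. No stretching shortens a vector, so
$\|T^{-T}a_i\|\le\|a_i\|\le2^L$. This gives the bounds on $\|u_i\|$.
Initially $G=I$, and by (\ref{stretch}) the stretching along $u_i$
replaces $G$ by
$$
G+3c_i^2a_ia_i^T.
$$
Thus $4^sG$ is always an integer matrix. Each stretching factor is less
than 4. Hence after $p\le6(d+2)L$ stretchings the entries of $G$ are at
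most $16^p$ in absolute value, and $c_i\le\|T^Tu_i\|\le2\cdot4^p$. So the
$c_i$ are found by bisection, and the numbers (\ref{gram}) are computed,
in polynomial time.

In Algorithm \ref{inner} we store points by their barycentric coordinates
with respect to $Q$. The coordinates $\mu$ of $C$ and the number
$\lambda=\|C\|^2$ form the unique solution of
$$
\sum_{u_j\in Q}\mu_j\,u_i^Tu_j=\lambda\quad(u_i\in Q),\qquad
\sum_{u_j\in Q}\mu_j=1.
$$
So $C$, $x$ and the point $y$ of step 2 have polynomial size, however
many iterations have gone before. All tests are rational: $C\in\conv Q$
means $\mu\ge0$, $O\in\conv Q$ means that in addition $\lambda=0$, and
$\|x\|<\epsilon$ means $(1+3(d+1)^2\lambda)^{d+2}<16/9$.

In step 5 let the integer vectors $Y,K$ be positive multiples of the
coordinate vectors of $y,C$. The move ends where some coordinate $j$ with
$K_j<0$ vanishes, so the new $y$ is represented by $Y_jK-K_jY$. The
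binary length of the entries of $Y$ thus grows by at most one more than
that of the entries of $K$, and this happens at most $d+1$ times in an
iteration. Finally, a solution $x=\sum\mu_iu_i$ gives the rational output
$T^{-1}x=G^{-1}\sum\mu_ic_ia_i$. \qed

\end{document}
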